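# The Price of Mixed Urgency: Lower Bounds for Latency-Tiered Routing with Request-Specific Discounts

Claude

*Autonomous unpublished manuscript*

## Abstract

Requests to a large language model (LLM) platform differ in how quickly they lose value. When they share one discount kernel with effective delay $\tau$, routing among $K$ services for $T$ rounds is known to admit regret $\widetilde O(\sqrt{KT}+K\tau)$. We ask how far such a guarantee can be improved when each request announces its own kernel, taken in arbitrary order from a known family. For every family of kernels decreasing from one to zero, we determine the minimax regret within a factor $T^{o(1)}$, and within logarithmic factors under exponential tails. The characterization covers cost-penalized routing with prices bounded away from zero, and paced budgets that cover at most half of the requests. If each request has two deadlines of order $\tau$, the minimax regret is $\widetilde\Theta(\sqrt{KT}+\tau+K\tau^{2/3})$ for $T\ge K\tau$. No bound $\widetilde O(\sqrt{KT}+K^\alpha\tau)$ with $\alpha<1$ is then possible. For mixtures of $n\ge2$ fixed exponentials, the best exponent is $\alpha=\max\{0,(n-3)/(n-1)\}$, so a power of $K$ first becomes necessary at four components.

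## 1 Introduction

A code completion, a chat reply and a background summary tolerate latency in different ways. A platform that handles all three may therefore prefer a different LLM service for each, even if the services themselves never change.

Anonymous (2026) models routing with a paid immediate mode and a free delayed mode, whose reward is discounted by one known kernel $g$. That paper proves regret $\widetilde O(\sqrt{KT}+K\Psi_g)$, where $\Psi_g$ is essentially the area under $g$ up to time $T$. Its lower bound on the cost of delay does not grow with $K$, and it leaves contextual routing open. We take the request's kernel as the context.

This context may seem harmless, because a completed request reveals its reward and delay and can be rescored under any kernel. The difficulty is timing. A service that is poor for current requests may be best for the next burst, and samples taken during that burst return after it ends.

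Our lower bound exploits this. Suppose each pair of services is suited to one burst of length $\tau$ and is poor at other times. Taking $s$ advance samples of every service costs order $Ks$. The remaining error $s^{-1/2}$ costs order $K\tau/\sqrt s$ during the bursts. The total is at least of order $K\tau^{2/3}$. For $\tau=K^2$ and $T=K^3$ this is $K^{7/3}$, although $\sqrt{KT}=\tau=K^2$. Whether such services exist is a geometric question about the kernel family. Our contributions are the following.

(1) We define a geometric quantity $\Gamma$ for any family of kernels decreasing from one to zero, and prove a regret lower bound $\Omega(\sqrt{KT}+\Gamma)$. It holds when the premium mode is costly or scarce (Assumption 2), even if the kernel sequence is announced in advance.

(2) We match this bound within a factor $T^{o(1)}$ for every such family, and within $O(\log^6T)$ for families with exponential tails.

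(3) We evaluate the bound. Exponential kernels with arbitrary rates need no power of $K$ in the delay term, and neither do single deadlines or mixtures of three fixed exponentials. In an additive bound, mixtures of four exponentials need $K^{1/3}$ and two deadlines need the full factor $K$.

(4) We show that the order of requests causes the effect, which disappears when kernels are drawn i.i.d.

**Related Work.** *Delayed feedback.* For ordinary bandits, Lancewicki et al. (2021) removed the factor $K$ from the delay penalty of Joulani et al. (2013), up to logarithms. Our single-kernel case agrees with that picture. Han (2026) shows that reward-dependent delays can force a factor $\log K$. For linear bandits, Howson et al. (2023) obtain an additive penalty, and Schlisselberg et al. (2026) show that under loss-dependent delay it scales with the square root of the dimension. Our lower bound is polynomial in $K$ already for three-dimensional contexts, and it is sublinear in the delay.

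*Contexts and limited adaptivity.* Rescoring a sample under other contexts is the cross-learning of Balseiro et al. (2019). The exponent $2/3$ comes from the same trade-off as in two-batch bandits (Perchet et al., 2016), and Ruan et al. (2021) use staged contexts to force many policy switches. The sequences defining $\Gamma$ resemble those defining the eluder dimension (Russo & Van Roy, 2013).

*Tools.* Bonuses proportional to the inverse count appear in Simchi-Levi et al. (2022) and Lee & Oh (2025). Our geometric arguments adapt the packing method of Dudley (1974), the parametrization of Minty (1962) and the quadratic score of Brier (1950). The testing argument builds on Auer et al. (2002).

## 2 Problem Formulation

We keep the services of Anonymous (2026) and let the kernel vary. There are $K\ge2$ services and $T\ge\max\{K,3\}$ rounds. In round $t$ the learner sees a kernel $g_t$ and picks $A_t\in[K]\times\{\mathtt{Imm},\mathtt{Del}\}$.

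**Assumption 1 (Fresh outcomes).** Each request to service $i$ draws $(R,D)\in[0,1]\times[0,\infty]$ from an unknown law $\mathsf P_i$, independently of the past and of the mode. The two coordinates may be dependent.

**Actions and feedback.** Action $(i,\mathtt{Imm})$ has known cost $c_i\in(0,1]$ and value $\mathbb E_i[R]$, and reveals $R$ before the next decision. Action $(i,\mathtt{Del})$ is free, has value $q_i(g_t)=\mathbb E_i[Rg_t(D)]$, and reveals $(R,D)$ at the end of round $t+\lceil D\rceil$. Write $V_a(t)$ and $C_a$ for the value and cost of action $a$.

**Kernels.** A kernel is a nonincreasing $g:[0,\infty]\to[0,1]$ with $g(0)=1$ and $g(\infty)=0$. An adversary fixes $g_1,\dots,g_T$ in a known family $\mathcal G$ before play. Put
$$\Phi=\sup_{g\in\mathcal G}\max_{h\in[T]}hg(h),$$
which we assume positive. It is at most $\sup_g\Psi_g$. We use three properties of families.

- *Light-tailed:* for some $\kappa\ge2$, each $g\in\mathcal G$ has a scale $\tau>0$ with $g(\tau)\ge1/\kappa$ and $g(d)\le\kappa e^{-d/(\kappa\tau)}$ for all $d$.
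- *Ordered:* any two members are pointwise comparable.
- *$k$-smooth:* $\mathcal G=\{g_x:x\in X\}$ for a convex $X\subseteq[0,1]^k$, and every map $x\mapsto g_x(d)$ is $C^2$, with gradient and Hessian of norm at most a constant $S$.

The family of all decaying exponentials is ordered and light-tailed. So is the family of all positive deadlines $\mathbf 1\{d\le\tau\}$. For an integer $\tau\in[T]$ and fixed distinct rates $a_0,\dots,a_k\in[1,2]$, with $k\ge1$, define
$$\mathcal D=\Big\{\tfrac12\mathbf 1\{d\le s\}+\tfrac12\mathbf 1\{d\le s'\}:s,s'\in[\tau,3\tau]\Big\},\qquad \mathcal E_k=\Big\{\sum_{r=0}^kx_re^{-a_rd/\tau}:x\ge0,\ \sum_rx_r=1\Big\}.$$
Both are light-tailed with $\Phi=\Theta(\tau)$, and $\mathcal E_k$ is $k$-smooth.

**Objectives and benchmarks.** The *cost-penalized* regret is
$$\mathbb E\sum_t\Big[\max_a\big(V_a(t)-C_a\big)-\big(V_{A_t}(t)-C_{A_t}\big)\Big].$$
For a budget $B=bT$, let $F_t(b)$ be the maximum of $\langle x,V(t)\rangle$ over action distributions $x$ with $\langle x,C\rangle\le b$. The *budgeted* regret is $\mathbb E\sum_t[F_t(b)-V_{A_t}(t)]$. For a constant kernel, this benchmark is the fractional oracle of Anonymous (2026).

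Budgeted policies must be *paced*. This means that $\sum_{s\le t}C_{A_s}\le bt$ for all $t$ on every path, and that each round's expected cost given the history is at most $b$. For either objective, $\mathrm{Reg}^*$ is the minimax regret over laws and kernel sequences.

**Assumption 2 (Costly or scarce premium; lower bounds only).** For the cost-penalized objective, $\lambda:=\min_ic_i$ is bounded below by a positive constant. For the budgeted objective, $0\le b\le\min_ic_i/2$, and we set $\lambda=1$.

Hidden constants may depend on $\lambda,\kappa,k,S$ and the rates $a_r$. Tildes hide powers of $\log T$.

## 3 Structural Properties of Kernel Families

Write $\nu(f)=\int f\,d\nu$. Every service satisfies $q_i(g)=\nu(g)$ for a probability measure $\nu$ on $[0,\infty]$: weight its delay law by $R$ and put the missing mass at $\infty$.

**Definition 1 (Ladder).** A ladder consists of kernels $f_1,\dots,f_m\in\mathcal G$, probability measures $\nu_1,\dots,\nu_m$ on $[0,\infty]$, an integer $h\ge1$, and numbers $\sigma,\delta,\varepsilon$ with $0<\varepsilon\le\min\{\sigma,\delta\}$. We require $m\le K$, $mh\le T$, $f_j(h)\ge\sigma$ for all $j$, and
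$$\nu_j(f_j)-\nu_l(f_j)\ge\varepsilon,\qquad \nu_l(f_l)-\nu_j(f_l)\ge\delta\qquad\text{for all }l<j.\tag{1}$$
Its *value* is $\min\{\varepsilon mh,\ K\delta\sigma^2/\varepsilon^2\}$. Let $\Gamma$ be the supremum of these values.

Keeping an earlier service costs $\varepsilon$ per round, and sampling a later service in advance costs $\delta$. The two entries of the minimum are the total costs of waiting and of exploring in advance.

For $1\le k\le\infty$, define
$$G_k=K^{1/3}\big(\Phi M^{1-1/k}\big)^{2/3},\qquad M=\min\{K,T/\Phi\}.$$

**Theorem 1 (Ladder Geometry).**
1. *Every family satisfies $\Phi\le\Gamma\le\Phi+G_\infty\le\Phi+K\Phi^{2/3}$.*
2. *An ordered light-tailed family has $\Gamma=O((1+\Phi)\log T)$.*
3. *A $k$-smooth family has $\Gamma=O(\Phi+G_k)$.*
4. *For $\mathcal E_k$, and for $\mathcal D$ with $k=\infty$, we have $\sqrt{KT}+\Gamma=\Omega(G_k)$.*

Appendix A.1 contains the proof.

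## 4 Algorithm Design

### 4.1 Staircase Estimates

A *staircase* consists of integers $1\le d_1<\dots<d_J\le T$ and heights $u_1,\dots,u_J\in[0,1]$. With $d_0=-1$, its bins are $I_r=\{d:d_{r-1}<\min\{d,T\}\le d_r\}$. For $\beta\ge4$, it *$\beta$-fits* $g$ if
$$g\le\frac1T+\sum_ru_r\mathbf 1_{I_r},\qquad g(\lceil d_r/\beta\rceil)\ge u_r/\beta\quad\text{whenever }d_r>\beta.\tag{2}$$
A *cover* is a list of $Q$ staircases with $J$ steps, together with an assignment of a $\beta$-fitting one to each $g\in\mathcal G$. Its *overhead* is $\Lambda=QJ^2\beta^2(8\log_2T)^{J+2}$.

**Lemma 1.** *Every family has a cover with $\Lambda=\exp(O(\sqrt{\log T}\log\log T))=T^{o(1)}$. Every light-tailed family has one with $\Lambda=O(\log^6T)$.*

The covers are constructed in Appendix A.2.

Let $N_a(t)$ be one plus the number of selections of $a$ before round $t$, so $N_a(t)=1$ for $t\le1$. Write $N_i=N_{(i,\mathtt{Del})}$ and $L=\ln(4T^5)$. Given $n$ observations in $[0,u]$, their *lower estimate* is the positive part of their mean minus $u\sqrt{L/(2n)}$. It is zero if $n=0$.

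For an immediate action, $\underline V_a(t)$ is the lower estimate of its past rewards. For $(i,\mathtt{Del})$, use the staircase of $g_t$. For each $r$, form the lower estimate of
$$R\min\{g_t(D),u_r\}\mathbf 1\{D\in I_r\}\in[0,u_r]\tag{3}$$
from the delayed requests sent to $i$ before round $t-d_r$. Let $\underline V_{(i,\mathtt{Del})}(t)$ be the sum of these estimates over $r$. This is computable, because (3) is zero for any such request that is still pending.

### 4.2 Index Rule and Pacing

Define
$$U_a(t)=\min\Big\{1,\ \underline V_a(t)+\frac{\rho}{N_a(t)}\Big\},\qquad \rho=4J^2L\sqrt{T/K}+\frac{2\Gamma}K.\tag{4}$$
The bonus shrinks when a request is submitted, before any feedback arrives. A service that appears to trail by $\Delta$ therefore receives about $\rho/\Delta$ advance samples.

**Algorithm 1.** In each round $t$:

1. Observe $g_t$ and compute (4).
2. For the cost-penalized objective, play a maximizer of $U_a(t)-C_a$.
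3. For the budgeted objective, let $x_t$ maximize $\langle x,U(t)\rangle$ over distributions with $\langle x,C\rangle\le b$, and draw a proposal from $x_t$. Reject a proposal $(i,\mathtt{Imm})$ if playing it would raise its play count above $\sum_{s\le t}x_s(i,\mathtt{Imm})$. After a rejection, play $(1,\mathtt{Del})$. Otherwise play the proposal.

## 5 Theoretical Analysis

**Upper bounds.** Fix a cover with overhead $\Lambda$.

**Theorem 2 (Ladder Upper Bound).** *Under Assumption 1, Algorithm 1 has regret $O(\Lambda(\sqrt{KT}+\Gamma))$ for both objectives. Its budgeted version is paced for every $b\ge0$.*

**Proposition 1 (Independent Kernels).** *Under Assumption 1, suppose the kernels are drawn i.i.d. from $\mathcal G$, independently of the outcomes. Algorithm 1 with $\rho=4J^2L\sqrt{T/K}$ then has regret $O(\Lambda(\sqrt{KT}+\Phi))$.*

Both results are proved in Appendix B.

**Lower bounds.** Every ladder yields a hard routing instance.

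**Theorem 3 (Ladder Lower Bound).** *Under Assumptions 1 and 2, every family satisfies*
$$\mathrm{Reg}^*\ge\frac{\lambda}{512}\max\{\Gamma,\sqrt{KT}\}$$
*for both objectives, even if the learner knows the kernel sequence.*

Appendix C gives the construction. Together, Theorems 2 and 3 determine $\mathrm{Reg}^*$ within the factors in Lemma 1.

**Corollary 1 (When the Factor $K$ Is Necessary).** *Let Assumptions 1 and 2 hold.*

1. *Ordered light-tailed families have $\mathrm{Reg}^*=\widetilde\Theta(\sqrt{KT}+\Phi)$. For $k$-smooth families with $k\le2$, the same rate holds within $T^{o(1)}$.*
2. *For $\mathcal E_k$, and for $\mathcal D$ with $k=\infty$,*
$$\mathrm{Reg}^*=\widetilde\Theta\Big(\sqrt{KT}+\tau+K^{1/3}\tau^{2/3}\min\{K,T/\tau\}^{\frac23(1-\frac1k)}\Big).$$
3. *For the families in part 2 and $\alpha\ge0$, the bound $\mathrm{Reg}^*=\widetilde O(\sqrt{KT}+K^\alpha\tau)$ holds uniformly in $K,T,\tau$ if and only if $\alpha\ge1-2/k$.*

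The short derivation is in Appendix A.3. For two-deadline requests, the form $\sqrt{KT}+K\Psi_g$ thus has the best possible power of $K$. Improving it requires lowering the exponent of the delay.

## 6 Conclusion

With request-specific discounts, the cost of delay depends on how many services can each be clearly best for some request. Ladders measure this for every kernel family, and they place the threshold between three and four exponential components. We leave open whether the $T^{o(1)}$ gap for heavy tails can be made logarithmic. Our characterization also does not cover budgets above $\min_ic_i/2$ per round or budgets without pacing.

## A Analysis of Kernel Families

### A.1 Proof of Theorem 1

Since $\min\{x,y\}\le x^{2/3}y^{1/3}$, a ladder has value at most
$$G:=(K\delta)^{1/3}(m\sigma h)^{2/3}\le(K\delta)^{1/3}\min\{T,m\Phi\}^{2/3}.\tag{5}$$

**Part 1.** When $m=1$, the parameter $\delta$ is unrestricted, so these ladders have supremal value $\Phi$. When $m\ge2$, (1) forces $\delta\le1$, and (5) is at most $G_\infty$. In parts 2 and 3 we may therefore assume $m\ge2$.

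**Part 2.** If $f_l\le f_j$ and $l\ne j$, then (1) and $\delta\ge\varepsilon$ give
$$\nu_j(f_j)\ge\nu_l(f_j)+\varepsilon\ge\nu_l(f_l)+\varepsilon.$$
The numbers $\nu_j(f_j)\in[0,1]$ are thus $\varepsilon$-separated, so $\varepsilon m\le2$.

If $\varepsilon\le1/T$, the value is at most one. Otherwise $f_1(h)>1/T$, so $h\le\kappa\ln(\kappa T)\min\{\tau,T\}$, where $\tau$ is the scale of $f_1$. Also $\Phi\ge\lfloor\min\{\tau,T\}\rfloor/\kappa$. The value is therefore at most $2h=O((1+\Phi)\log T)$.

**Part 3.** Write $f_j=g_{x_j}$ and $p_j=\int\nabla_xg_{x_j}\,d\nu_j$. Add the two inequalities in (1) and apply Taylor's theorem under the integrals:
$$\delta\le\nu_j(f_j-f_l)+\nu_l(f_l-f_j)\le\langle p_j-p_l+S(x_j-x_l),\,x_j-x_l\rangle.$$
Since $|u+v|^2\ge4\langle u,v\rangle$, the points $p_j+(S+1)x_j$ are $2\sqrt\delta$-separated. They lie in a ball of constant radius in $\mathbb R^k$, so comparing volumes gives $\delta=O(m^{-2/k})$. Insert this in (5). The function $m^{-1/k}\min\{T,m\Phi\}$ on $[1,K]$ is largest at $m=M$, which gives $O(G_k)$.

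**Part 4.** Suppose that $m\le K$, $mh\le T$, $f_j(h)\ge\sigma$, and both margins in (1) are at least some $\delta\in(0,1]$. We claim that $G\le\max\{\Gamma,\sqrt{KT}\}$. Put $\varepsilon=G/(mh)$, so that $\varepsilon mh=K\delta\sigma^2/\varepsilon^2=G$.

- If $\varepsilon\le\min\{\sigma,\delta\}$, we have a ladder of value $G$.
- If $\varepsilon>\sigma$, then $G\le K\le\sqrt{KT}$.
- If $\varepsilon>\delta$, then $G\le K/\varepsilon\le KT/G$.

This proves the claim. Take $h=\tau$, $\sigma=e^{-2}$ and $m=\lfloor\min\{K,T/\tau\}\rfloor$. It remains to obtain both margins of order $m^{-2/k}$.

*Two deadlines.* Let $s_j=j\tau/m$. Give $f_j$ the deadlines $2\tau\pm s_j$, and let $\nu_j$ be uniform on these two points. On the atoms of $\nu_l$, the kernel $f_j$ takes the values $(\frac12,\frac12)$ if $l<j$, $(1,\frac12)$ if $l=j$, and $(1,0)$ if $l>j$. Both margins equal $1/4$.

*Mixtures.* Consider the vectors $(\int e^{-a_rd/\tau}\nu(\mathrm dd))_{r=0}^k$ as $\nu$ ranges over probability measures. They form a convex set that does not depend on $\tau$. It lies in no affine hyperplane, because $1,e^{-a_0u},\dots,e^{-a_ku}$ are linearly independent. It therefore has an interior point $y$.

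For a small constant $c>0$ and every $x$ in the simplex, choose $\nu^x$ with moment vector $y+c(2x-|x|^2\mathbf 1)$. If $g_x$ is the mixture with weights $x$, then
$$\nu^x(g_x)-\nu^{x'}(g_x)=c|x-x'|^2.$$
The simplex contains $m$ points at mutual distance $\Omega(m^{-1/k})$, and these give the required margins. ∎

### A.2 Proof of Lemma 1

For a general family, take $\beta=\max\{4,\lceil e^{\sqrt{\ln T}}\rceil\}$, the least $J$ with $\beta^J\ge T$, and $d_r=\min\{\beta^r,T\}$. Put $u_1=1$. For $r\ge2$, put $u_r=0$ if $g(\beta^{r-1})\le1/T$, and otherwise round $g(\beta^{r-1})$ up to an integer power of $\beta$.

Monotonicity of $g$ and $\lceil d_r/\beta\rceil\le\beta^{r-1}$ give (2). Each height has at most $J+1$ possible values. Thus $Q\le(J+1)^J$ with $J\le\sqrt{\ln T}+1$, which gives the first bound.

For a light-tailed family, take $J=1$, $u_1=1$ and $\beta=4\kappa\ln(\kappa T)$. A kernel of scale $\tau$ is at most $1/T$ beyond $\beta\tau/4$. Let $d_1=\min\{T,2^s\}$, where $s\ge0$ is the least integer with $2^s\ge\beta\tau/4$. If $d_1>\beta$, then $d_1\le\beta\tau/2$, so $\lceil d_1/\beta\rceil\le2d_1/\beta\le\tau$. Hence (2) holds, and $Q\le2+\log_2T$. ∎

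### A.3 Proof of Corollary 1

Since $M\Phi\le T$,
$$G_k=(KM\Phi)^{1/3}(\Phi M^{1-2/k})^{1/3}\le\sqrt{KT}+\Phi M^{1-2/k}.$$
As $1\le M\le K$, Theorems 1–3 and Lemma 1 give parts 1 and 2, and sufficiency in part 3.

For $\alpha<1-2/k$, take $\tau=\lceil K^{2-2\alpha}\rceil$ and $T=K\tau$. Then $\sqrt{KT}+K^\alpha\tau=\Theta(K^{2-\alpha})$. The last term in part 2 is larger by a factor $\Theta(K^{(1-2/k-\alpha)/3})$, which is a positive power of $T$. ∎

## B Regret Analysis

### B.1 Confidence Bounds

As in Anonymous (2026), generate each action's outcomes in advance, in order of submission. Apply Hoeffding's inequality to every prefix of the immediate rewards, and to every prefix of (3) for each $i,t,r$. There are at most $KT+KJT^2\le2T^4$ two-sided bounds, each failing with probability at most $2e^{-L}$. All of them hold on an event $\mathcal C$ of probability at least $1-1/T$.

On $\mathcal C$ we have $\underline V_a(t)\le V_a(t)$ for all $a,t$. By (2), we also have
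$$q_i(g_t)-\underline V_{(i,\mathtt{Del})}(t)\le\frac1T+\sum_rw_{i,r}(t),\qquad w_{i,r}(t):=2u_r\sqrt{\frac L{N_i(t-d_r)}}.\tag{6}$$
For an immediate action, the estimation error is at most $2\sqrt{L/N_a}\le\rho/N_a+L/\rho$. Hence
$$U_a(t)\ge V_a(t)-L/\rho\qquad\text{for immediate }a.\tag{7}$$

### B.2 Extracting a Ladder

Let $i(t)$ be the first maximizer of $q_i(g_t)$. Put
$$\Delta_i(t)=q_{i(t)}(g_t)-q_i(g_t),\qquad z_t=q_{i(t)}(g_t)-\max_iU_{(i,\mathtt{Del})}(t)\le1.$$
Thus $z_t$ measures how far the delayed indices fall short of optimism.

**Lemma 2.** *On $\mathcal C$, for every action sequence and every $\varepsilon\ge\sqrt{K/T}$,*
$$|\{t:z_t>3\varepsilon\}|\le4QJ^2\beta^2\sqrt L\,(8\log_2T)^J\,\frac{K+\Gamma}\varepsilon.$$

*Proof.* Fix a staircase. Let $\mathcal T$ be the set of rounds that use it and have $z_t>3\varepsilon$. Assume $\mathcal T$ is nonempty, so $\varepsilon<1$.

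*Step 1: active levels.* Call level $r$ *active* for service $i$ at round $t$ if
$$w_{i,r}(t)>\frac1J\Big(\varepsilon+\frac\rho{2N_i(t)}\Big).$$
Here $w_{i,r}$ is computed with the fixed staircase at every round. At $t\in\mathcal T$ no delayed index is clipped, so (6) and $\varepsilon\ge1/T$ give
$$\Delta_i(t)>2\varepsilon+\rho/N_i(t)-\sum_rw_{i,r}(t).$$
Consequently,
$$t\in\mathcal T\text{ and no level is active for }i\text{ at }t\quad\Longrightarrow\quad\Delta_i(t)>\varepsilon+\frac\rho{2N_i(t)}.\tag{8}$$
If level $r$ is active for $i$ at $t$, then
$$N_i(t-d_r)\le\bar n_r:=\frac{4J^2Lu_r^2}{\varepsilon^2},\qquad N_i(t)\ge2N_i(t-d_r).\tag{9}$$
The first inequality follows from $w_{i,r}(t)>\varepsilon/J$. For the second, the AM–GM inequality gives $w_{i,r}(t)>J^{-1}\sqrt{2\varepsilon\rho/N_i(t)}$, and we use $u_r\le1$ and $\varepsilon\rho\ge4J^2L$.

Because $1\le N_i\le T$, we have the following *doubling bound*. Among rounds spaced at least $d$ apart, at most $\log_2T$ satisfy $N_i(t)\ge2N_i(t-d)$.

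*Step 2: choosing a level.* For each $r$, cut time into consecutive *$r$-blocks* of length $d_r$. Call an $r$-block active for $i$ if level $r$ is active for $i$ at some round in it. Apply the doubling bound to odd and even blocks separately. Each service then has at most $2\log_2T$ active $r$-blocks.

For $t\in\mathcal T$, (8) shows that some level is active for $i(t)$ at $t$. Let $r(t)$ be the largest $r$ such that the $r$-block containing $t$ is active for $i(t)$. Fix the most common value $r$ of $r(t)$, and keep only the rounds with that value. Next keep one round from each occupied $r$-block, using only blocks of the more frequent parity. The resulting set $\mathcal T'$ has spacing greater than $d_r$, and $|\mathcal T'|\ge|\mathcal T|/(2Jd_r)$.

Let $s<t$ lie in $\mathcal T'$. Level $r$ is active for $i(t)$ at some round $t'$ in the $r$-block of $t$, and $s<t'-d_r$. By (9),
$$N_{i(t)}(s)\le\bar n_r.\tag{10}$$

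*Step 3: removing conflicts.* For distinct $s,t\in\mathcal T'$, say that $s$ *conflicts with* $t$ if some level is active for $i(t)$ at $s$. Give each $t$ a list of forbidden blocks as follows.

- For each $r'>r$, forbid the $r'$-blocks active for $i(t)$. By the maximality of $r(t)$, none contains $t$.
- Forbid the $r$-block of every $s$ that conflicts with $t$ through a level $r'\le r$. Such an $s$ has $N_{i(t)}(s)\ge2N_{i(t)}(s-d_r)$, so the doubling bound allows at most $\log_2T$ of them.

At each level there are at most $2\log_2T$ forbidden blocks. None contains $t$, and together they contain every round that conflicts with $t$.

Mark each block of each level $r'\ge r$ independently with probability $1/(4\log_2T)$. Retain $t$ if its own blocks at these levels are all marked and none of its forbidden blocks is marked. This has probability at least $(8\log_2T)^{-J}$, and retained rounds never conflict. Some outcome therefore gives conflict-free rounds $t_1<\dots<t_m$ with
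$$|\mathcal T|\le2J(8\log_2T)^J\,md_r.\tag{11}$$

*Step 4: the ladder.* Let $f_j=g_{t_j}$, and let $\nu_j$ represent service $i(t_j)$. By (8) and (10), the inequalities (1) hold with margins $\varepsilon$ and $\delta=\varepsilon+\rho/(2\bar n_r)$. In particular the services are distinct, so $m\le K$. If $d_r\le\beta$, this already gives $\varepsilon md_r\le\beta K$.

Otherwise put
$$h=\lceil d_r/\beta\rceil,\qquad\sigma=u_r/\beta,\qquad\varepsilon'=\frac{\sigma}{\sqrt{\bar n_r}}=\frac{\varepsilon}{2J\beta\sqrt L}.$$
By (2), $f_j(h)\ge\sigma$. By (9), $\bar n_r\ge1$, so $\varepsilon'\le\min\{\sigma,\varepsilon\}$. Also $h\le d_r/2\le T/2$ and $(m-1)d_r\le T$, so $mh\le T$.

We thus have a ladder with margins $\varepsilon'$ and $\delta$. The second entry of its value is $K\delta\bar n_r>K\rho/2\ge\Gamma$. Its value is at most $\Gamma$, so the first entry satisfies $\varepsilon'mh\le\Gamma$. Hence $\varepsilon md_r\le2J\beta^2\sqrt L\,\Gamma$.

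Substitute the two cases into (11) and sum over the $Q$ staircases. ∎

### B.3 Proof of Theorem 2

Put $\zeta_t=\max\{z_t,L/\rho\}$. Integrate Lemma 2 over $\varepsilon$, using the trivial count $T$ for $\varepsilon<\sqrt{K/T}$. Since $TL/\rho\le\sqrt{KT}$ and $K\le\sqrt{KT}$, on $\mathcal C$ we obtain
$$\sum_t\zeta_t=O\big(\Lambda(\sqrt{KT}+\Gamma)\big).\tag{12}$$
The bonuses satisfy $\sum_t\rho/N_{A_t}(t)\le2K\rho(1+\ln T)$, which obeys the same bound. The complement of $\mathcal C$ contributes $O(1)$ to each total below.

**Cost-penalized objective.** On $\mathcal C$, (7) and the definition of $z_t$ give
$$\max_a(V_a(t)-C_a)\le U_{A_t}(t)-C_{A_t}+\zeta_t\le V_{A_t}(t)-C_{A_t}+\frac\rho{N_{A_t}(t)}+\zeta_t.$$
Summing over $t$ proves the claim.

**Budgeted objective.** Put $X_i(t)=\sum_{s\le t}x_s(i,\mathtt{Imm})$. Spending through round $t$ is at most $\sum_ic_iX_i(t)\le bt$. Rejections only lower the conditional expected cost, so the policy is paced.

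Take a mixture attaining $F_t(b)$, and move its delayed mass to the delayed action with the largest index. This shows that $F_t(b)\le\langle x_t,U(t)\rangle+\zeta_t$ on $\mathcal C$. The inner product is the conditional mean of the proposal's index. On $\mathcal C$, that index is at most $V_{A_t}(t)+\rho/N_{A_t}(t)$ if the proposal is accepted, and at most one otherwise.

It remains to count rejections. Let $Y_i(t)$ be the number of proposals of $(i,\mathtt{Imm})$ through round $t$. At the last rejection of this action, in round $t$ say, more than $X_i(t)-1$ of its proposals have been accepted. It is therefore rejected at most $1+\max_t|Y_i(t)-X_i(t)|$ times.

The martingale $Y_i-X_i$ has second moment at most $\mathbb EX_i(T)$. By Doob's inequality and Cauchy–Schwarz, the expected number of rejections is at most
$$K+2\sum_i\sqrt{\mathbb EX_i(T)}\le K+2\sqrt{KT}.\qquad∎$$

### B.4 Proof of Proposition 1

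The confidence bounds hold conditionally on the kernel sequence, so only (12) needs replacing. Apply (6) with $i=i(t)$. The levels with $N_i(t)<2N_i(t-d_r)$ contribute at most
$$2J\sqrt{2L/N_i(t)}\le\rho/N_i(t)+2J^2L/\rho.$$
On $\mathcal C$ it follows that
$$\max\{z_t,0\}\le\frac1T+\frac{2J^2L}\rho+2\sqrt L\sum_ru_r\mathbf 1\{N_i(t)\ge2N_i(t-d_r)\}.$$

Fix a service, a staircase and a level. The indicator is determined before $g_t$ is drawn. It equals one in at most $d_r\log_2T$ rounds, by the doubling bound in each residue class modulo $d_r$. Moreover, (2) gives $u_rd_r\le\beta^2(1+\Phi)$.

The pair consisting of $i(t)$ and the staircase of $g_t$ is independent of the past and has the same law in every round. Averaging over this law bounds the expected total of the last term by $2J\beta^2\sqrt L\,(1+\Phi)\log_2T$. The rest of Appendix B.3 is unchanged. ∎

## C Lower Bound Analysis

We prove Theorem 3. Fix a ladder and keep its first $\max\{1,\lfloor m/2\rfloor\}$ terms. This loses at most a factor of three in value and lets us assume $m\le K/2$.

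**Construction.** Form $m$ groups of $n=\lfloor K/m\rfloor\ge2$ services, so $nm\ge K/2$. All rewards equal one, and services outside the groups have $D=\infty$. Burst $j$ consists of rounds $(j-1)h+1,\dots,jh$ and uses kernel $f_j$. Any later rounds use $f_m$.

Draw $\theta_1,\dots,\theta_m$ independently. With probability $1/2$ let $\theta_j=0$, and otherwise let $\theta_j$ be a uniform member of group $j$. Put $\eta=\varepsilon/(8\sigma)\le1/8$, and write $[d]$ for a point mass at $d$. Service $i$ in group $j$ has delay law
$$(1-\lambda)[0]+\lambda\Big(\tfrac12\nu_j+\big(\tfrac14+\eta\mathbf 1\{\theta_j=i\}\big)[h]+\big(\tfrac14-\eta\mathbf 1\{\theta_j=i\}\big)[\infty]\Big).\tag{13}$$
Let $\mathbb E$ include the draw of $\theta$, and let $\mathbb E_{j,i}$ condition on $\theta_j=i$.

**Losses.** Under the cost-penalized objective, call every action *charged*. Under the budgeted objective, only delayed actions are charged. For a charged action, let $\xi_t=\max_iq_i(g_t)-(V_{A_t}(t)-C_{A_t})$, and otherwise let $\xi_t=0$. We have $\xi_t\ge0$, since a charged immediate action has net value at most $1-\lambda$. Furthermore,
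$$\text{the regret averaged over }\theta\text{ is at least }\mathbb E\sum_t\xi_t.\tag{14}$$
This is immediate for the cost-penalized objective. For the budgeted objective, the conditional law of $A_t$ is feasible for $F_t(b)$, and it stays feasible when its delayed mass moves to the best delayed service.

By Assumption 2 and prefix feasibility, at least half of the first $mh$ actions are charged. Equations (1) and (13) give two further facts.

(a) If $\theta_j=0$, a delayed call to group $j$ in an earlier burst has $\xi_t\ge\lambda\delta/2$.

(b) If $\theta_j=i\ne0$, every charged action other than $(i,\mathtt{Del})$ in burst $j$ has $\xi_t\ge\lambda\varepsilon/8$. Indeed, the gap is at least $\lambda\eta\sigma$ within group $j$ and at least $\lambda\varepsilon/2$ for other groups. It is at least $\lambda\sigma/4$ for ungrouped services and charged immediate actions.

**Information.** For $i$ in group $j$, let $a_{j,i}$ be the $\mathbb E_{j,0}$-expected number of delayed calls to $i$ before burst $j$. Put $a_j=\sum_ia_{j,i}$.

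Give the learner, at submission, the delay of every delayed request before burst $j$, and $\min\{D,h\}$ for every delayed request in burst $j$. These data determine all feedback available through decision $jh$. The law of $\min\{D,h\}$ does not depend on $\theta$, and immediate calls reveal nothing.

By convexity, the relative entropy between the versions of (13) with $\theta_j=0$ and $\theta_j=i$ is at most
$$\tfrac\lambda2\,\mathrm{kl}\big(\tfrac12,\tfrac12+2\eta\big)=-\tfrac\lambda4\ln(1-16\eta^2)\le8\eta^2.$$
Apply the chain rule conditionally on the other coordinates of $\theta$, and then Pinsker's inequality. The laws of the first $jh$ actions under $\mathbb E_{j,0}$ and $\mathbb E_{j,i}$ are at total variation distance at most $2\eta\sqrt{a_{j,i}}$. Let $v_j$ be the average of these distances over $i$ in group $j$. By concavity,
$$\frac1m\sum_jv_j\le2\eta\sqrt{\frac{\sum_ja_j}{nm}}.\tag{15}$$

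**Case 1: $\sum_ja_j\ge nm/(256\eta^2)$.** Each event $\theta_j=0$ has probability $1/2$, so (a) gives
$$\mathbb E\sum_t\xi_t\ge\frac{\lambda\delta}4\sum_ja_j\ge\frac{\lambda K\delta\sigma^2}{32\varepsilon^2}.$$

**Case 2: $\sum_ja_j<nm/(256\eta^2)$.** By (15), $\sum_jv_j\le m/8$. Let $Z_j$ count the charged actions in burst $j$, and let $W_{j,i}$ count those different from $(i,\mathtt{Del})$. Both lie in $[0,h]$, and $\frac1n\sum_iW_{j,i}\ge(1-\frac1n)Z_j\ge Z_j/2$.

Since $\mathbb E=\frac12\mathbb E_{j,0}+\frac1{2n}\sum_i\mathbb E_{j,i}$, we have $\mathbb E_{j,0}Z_j\ge\mathbb EZ_j-hv_j/2$. Therefore
$$\frac1n\sum_i\mathbb E_{j,i}W_{j,i}\ge\tfrac12\mathbb E_{j,0}Z_j-hv_j\ge\tfrac12\mathbb EZ_j-\tfrac54hv_j.$$
The sum of the right side over $j$ is at least $mh(\frac14-\frac5{32})=3mh/32$. By (b),
$$\mathbb E\sum_t\xi_t\ge\frac12\cdot\frac{\lambda\varepsilon}8\cdot\frac{3mh}{32}=\frac{3\lambda\varepsilon mh}{512}.$$

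In both cases, some $\theta$ gives regret at least $3\lambda/512$ times the value of the shortened ladder. Taking the supremum over ladders yields $\mathrm{Reg}^*\ge\lambda\Gamma/512$.

**The term $\sqrt{KT}$.** Use one group of $K$ services and one burst of length $T$, with any kernel. In (13), take $\nu_1=[\infty]$, replace $[h]$ by $[0]$, and set $\eta=\sqrt{K/T}/16$. At most $T$ calls are informative, so $v_1\le2\eta\sqrt{T/K}=1/8$. If $\theta_1=i\ne0$, every charged action other than $(i,\mathtt{Del})$ loses at least $\lambda\eta$. The computation in Case 2 gives regret at least
$$\frac12\cdot\lambda\eta\cdot\frac{3T}{32}\ge\frac{\lambda\sqrt{KT}}{512}.\qquad∎$$

**Remark.** The constraint on conditional expected cost was used only in (14). The same lower bound therefore holds for every prefix-feasible policy, the class containing `EQF-LADA`, against the best prefix-feasible policy that knows the laws. That oracle can simulate the learner, copy its immediate actions, and send every other request to the best delayed service, which again gives (14).
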